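# Reducing Dimension When Descent Fails: Spurious Minima, Hardness, and Log-Sobolev Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling from a high-dimensional posterior becomes easier once one knows the few directions along which it departs from the prior. The dimensional logarithmic Sobolev inequality certifies the Kullback–Leibler error of any choice of directions. Minimizing this certificate is a non-convex problem on the Grassmann manifold, which Li, Cui, Li, Marzouk, and Zahm conjectured to have no spurious local minima. We disprove the conjecture and determine the approximability of the problem up to a constant. When $r$ of $d$ directions are retained, there can be $\binom dr-1$ spurious minima, and approximating the optimum within some constant factor greater than one is NP-hard. Both statements hold for symmetric posteriors with log-concave likelihoods. We then give a polynomial-time deflation method with approximation factor arbitrarily close to 3, or to 2 for log-concave likelihoods. A single ordered basis achieves this factor for every $r$, regardless of dimension and conditioning.

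## 1 Introduction

Bayesian computation often involves far more parameters than the data can inform. The posterior then differs from the prior mainly along a few linear features, and a sampler can concentrate its effort on them. The user needs a way to find such features and a bound on the error of ignoring all other directions.

The error itself involves high-dimensional conditional expectations and is difficult to evaluate. Certified dimension reduction replaces it with an upper bound, obtained from a functional inequality, and selects the features that minimize the bound. Two such bounds are relevant here.

**Spectral Certificates.** Zahm et al. [16] use the logarithmic Sobolev inequality to bound the Kullback–Leibler (KL) error by a trace. The best features for this bound are eigenvectors of one matrix, so the optimization is easy. The bound can be exponentially loose, however, even for Gaussian posteriors.

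**Dimensional Certificates.** Li et al. [12] use the dimensional version of the inequality. Their bound is never larger than the spectral one and is exact for all Gaussian posteriors. It contains a log-determinant, and no closed form is known for its minimizer. In their experiments, Riemannian gradient descent reached the same solution from every starting point. They conjectured that all local minima are global and left this as an open problem.

**This Paper.** We show that the conjecture is false and that, unless P = NP, no efficient algorithm minimizes the dimensional certificate to arbitrary relative accuracy. We also show that it can be minimized efficiently within a small universal factor. Both the hardness result and the algorithm come from writing the certificate as a sum of one-dimensional costs.

### 1.1 An Optimization Problem over Subspaces

Let $\mu=\mathcal N(0,I_d)$ be the prior and $d\pi\propto\ell\,d\mu$ the posterior, where the likelihood $\ell$ is smooth and positive. Writing $\pi$ also for the Lebesgue density, assume that
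$$M=\mathbb E_\pi[XX^\top],\qquad H=\mathbb E_\pi[\nabla\log\pi(X)\,\nabla\log\pi(X)^\top]$$
are finite. The Cramér–Rao inequality gives $H\succ0$ and $M\succeq H^{-1}$. We call a symmetric pair with these two properties *admissible*. If $\ell$ is log-concave, then also $H=\mathbb E_\pi[-\nabla^2\log\pi]\succeq I$.

**Definition 1 (Certificate).** Let the columns of $U\in\mathbb R^{d\times r}$ be orthonormal features. Let $W\in\mathbb R^{d\times k}$, with $k=d-r$, be an orthonormal basis of the discarded directions. Define
$$\Phi(W)=\operatorname{tr}(W^\top MW)-k+\log\det(W^\top HW),\qquad \Phi_r^\star=\min_W\Phi(W).\tag{1}$$

The value $\Phi(W)$ depends only on the span of $W$. By Jacobi's identity for complementary minors,
$$\Phi(W)=\operatorname{tr}M-k+\log\det H-\operatorname{tr}(U^\top MU)+\log\det(U^\top H^{-1}U).\tag{2}$$

**Certified Error and the Conjecture.** For approximations of the form $d\tilde\pi(x)\propto\ell_r(U^\top x)\,d\mu(x)$, Li et al. [12, Section 2.2] prove
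$$2\min_{\ell_r}\mathrm{KL}(\pi\|\tilde\pi)\le\Phi(W)\le\operatorname{tr}(W^\top FW),\qquad F=M+H-2I.$$
The first inequality is an equality when $\pi$ is Gaussian, and the last expression is the spectral certificate. The conjecture in that section states that every local minimum of $\Phi$ on the Grassmann manifold is global. We call a local minimum *spurious* if it is not global.

### 1.2 A Motivating Example

Take $d=2$, $r=1$, $h\ge4$, and the log-concave likelihood
$$\ell(x)=\exp\big(-(h-1)x_1^2/2+\sqrt{h/2}\,x_2\big).$$
The posterior is Gaussian, with $M=\operatorname{diag}(1/h,\,1+h/2)$ and $H=\operatorname{diag}(h,1)$. Discarding a unit vector whose first coordinate has square $z$ costs
$$\Phi=z/h+(1-z)(1+h/2)-1+\log(1+(h-1)z).$$
The derivative in $z$ is $h/2-2+1/h>0$ at zero and $-h/2<0$ at one. Both coordinate axes are therefore strict local minima. Their values are $h/2$ and $\log h-1+1/h$.

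The spectral method selects the worse one, because $F=\operatorname{diag}(h-2+1/h,\,h/2)$, and descent initialized there does not move. Thus the spectral method, with or without local refinement, can exceed the optimal KL error by an arbitrarily large factor. This example already refutes the conjecture. The rest of the paper asks what can be achieved by any efficient method.

**Notations.** We write $\mathrm{St}(d,k)=\{W\in\mathbb R^{d\times k}:W^\top W=I\}$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_{\mathrm F}$. The $j$-th smallest eigenvalue of a symmetric matrix is $\lambda_j$. For $x>0$, set
$$f(x)=x-1-\log x,\qquad g(x)=f(1/x).$$
Both functions are nonnegative and vanish only at one.

### 1.3 Organization and Contribution

Section 2 examines the landscape. The conjecture holds for centered Gaussian posteriors that contract the prior in every direction (Proposition 2). A quartic term in the log-likelihood can create $\binom dr-1$ spurious minima (Proposition 3).

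Section 3 introduces a method that discards one direction at a time and uses only symmetric eigenvalue computations.

Section 4 contains the main results. Theorem 1 shows that the method returns an orthonormal basis satisfying
$$\Phi([w_1,\dots,w_{d-r}])\le3(1+\varepsilon)\,\Phi_r^\star+\eta\qquad\text{for all }r,$$
in time polynomial in the input size, $1/\varepsilon$, and $\log(1/\eta)$. For log-concave likelihoods, 3 improves to 2. To our knowledge, this is the first approximation factor for (1) that does not depend on the instance. Theorem 2 shows that a constant loss is unavoidable unless P = NP. Theorem 3 gives a running-time lower bound when only a few features are retained.

Appendix A reviews earlier work, Appendix B discusses the scope of the results, and Appendix C contains the proofs.

## 2 Limitations of Local Search

### 2.1 A Class of Well-Behaved Posteriors

Our negative results are stated for matrices $(M,H)$, so we first check that these matrices come from actual posteriors.

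**Proposition 1 (Realization).** *There is an absolute constant $\nu>1$ with the following property. If*
$$H\succeq13I\qquad\text{and}\qquad H^{-1}\preceq M\preceq\nu H^{-1},\tag{3}$$
*then $(M,H)$ is the pair of a posterior for which $-\log\ell$ is an even convex polynomial of degree at most four. If $M$ and $H$ are diagonal, the posterior can be taken to be a product measure.*

Fix a rational $\beta\in(1/16,\nu/16)$. The pair $(\beta I,16I)$ satisfies (3) strictly. We can therefore fix a rational $\rho\in(0,1/4)$ such that, in every dimension, (3) holds throughout
$$\mathcal B=\{(M,H)\text{ symmetric}:\ \|M-\beta I\|\le4\rho,\ \|H/16-I\|\le4\rho\}.$$
Also set $y=\beta-1+\log16>0$. The numbers $\beta,\rho,y$ are absolute constants from now on.

### 2.2 Benign and Spurious Landscapes

**Proposition 2 (A Benign Case).** *If $\pi=\mathcal N(0,H^{-1})$ with $H\succ I$, then every local minimum of $\Phi$ is global.*

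**Proposition 3 (Many Spurious Minima).** *For every $1\le r<d$, there is a diagonal pair in $\mathcal B$ for which all $\binom dr$ coordinate subspaces are local minima with positive definite Hessian. At least $\binom dr-1$ of them are spurious.*

**Remark 1.** Nondegenerate minima persist under small changes of $(M,H)$, so the conjecture fails on an open set of instances. The posteriors in Proposition 3 are symmetric, strongly log-concave product measures. They are easy to sample, and the difficulty lies entirely in choosing the subspace.

## 3 Methodology: Feature Selection via Deflation

### 3.1 A One-Dimensional Surrogate

For a unit vector $w$ and a scalar $t>0$, define
$$c(w)=w^\top Mw-1+\log(w^\top Hw),\qquad A_t=M+tH-(2+\log t)I.$$
Thus $c(w)$ is the cost of discarding $w$ alone.

**Proposition 4 (Decomposition).** *For an admissible pair and a unit vector $w$,*
$$w^\top A_tw=c(w)+f(t\,w^\top Hw)\qquad\text{and}\qquad c(w)\ge g(w^\top Hw)\ge0.\tag{4}$$
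*In particular, $c(w)=\min_{t>0}w^\top A_tw$. For $W=[w_1,\dots,w_k]\in\mathrm{St}(d,k)$,*
$$\Phi(W)\le\sum_{j=1}^kc(w_j),\qquad\text{and}\qquad\min_W\Phi(W)=\min_W\sum_{j=1}^kc(w_j).\tag{5}$$

The cheapest direction in any subspace can therefore be found by a scalar search over smallest eigenvalues. This search is global, so the spurious minimum in Section 1.2 does not affect it.

### 3.2 A Deflation Procedure

Fix tolerances $\varepsilon,\eta\in(0,1)$. Put $\tau=\sqrt{\varepsilon/3}$, $\zeta=\sqrt{\eta/d}$, and $\Lambda=\max(1,\|\log H\|)$. Let $\mathcal S$ consist of zero, the numbers $\pm\zeta(1+\tau)^i$ lying in $[-1,1]$, and the numbers $\pm(1+i\tau)$ lying in $[-\Lambda,\Lambda]$, for integers $i\ge0$. The search grid is
$$\mathcal T=\{e^{-s}:s\in\mathcal S\},\qquad|\mathcal T|=O\big(\varepsilon^{-1/2}(\Lambda+\log(d/\eta))\big).$$

> **Algorithm 1 (Deflation).**
>
> 1. For $j=1,\dots,d$, minimize $w^\top A_tw$ over $t\in\mathcal T$ and unit vectors $w\perp w_1,\dots,w_{j-1}$. Call the minimizing vector $w_j$.
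> 2. For each $r$, return the features $U_r=[w_{d-r+1},\dots,w_d]$.

The procedure solves $d|\mathcal T|$ smallest-eigenvector problems. Its feature spaces are nested, so $r$ can be chosen after the computation.

## 4 Theory: Approximation Guarantees and Computational Barriers

### 4.1 A Universal Approximation Factor

The following quantities play the role that the eigenvalues of $F$ play for the spectral certificate:
$$\sigma_j=\inf_{t>0}\lambda_j(A_t),\qquad j=1,\dots,d.$$

**Theorem 1 (Constant-Factor Approximation).** *Let $(M,H)$ be admissible. Set $\alpha=2$ if $H\succeq I$ and $\alpha=3$ otherwise. For every $0\le r<d$, with $k=d-r$,*
$$\Phi_r^\star\le\sum_{j=1}^k\sigma_j\le\alpha\,\Phi_r^\star.\tag{6}$$
*The output of Algorithm 1 satisfies, simultaneously for all such $r$,*
$$\Phi([w_1,\dots,w_k])\le\alpha(1+\varepsilon)\,\Phi_r^\star+\eta.$$

**Remark 2.** Optimal feature spaces for different $r$ need not be nested [12]. The theorem shows that requiring nestedness costs at most a factor $\alpha$. Additive errors in the eigenvector problems simply add to the bound, and $\Lambda$ is polynomially bounded in the bit length of $H$. Hence the method runs in polynomial time on rational input.

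### 4.2 Hardness of Approximation

The lower bounds rest on encoding an arbitrary *nonsymmetric* matrix in the symmetric pair $(M,H)$. For $S\in\mathbb R^{d\times d}$, define
$$\operatorname{res}_k(S)=\min\{\|SW-WD\|_{\mathrm F}^2:\ W\in\mathrm{St}(d,k),\ D\text{ real diagonal}\}.$$
This residual vanishes exactly when $S$ has $k$ orthonormal real eigenvectors.

**Proposition 5 (Encoding).** *For every $S$ with $\|S\|\le1$, there is an explicit pair $(M_S,H_S)\in\mathcal B$ whose certificate satisfies, for all $1\le k\le d$,*
$$\frac{\rho^2}{2(1+\rho)^2}\operatorname{res}_k(S)\ \le\ \min_{W\in\mathrm{St}(d,k)}\Phi(W)-ky\ \le\ \frac{\rho^2}{2(1-\rho)^2}\operatorname{res}_k(S).$$

The angles between eigenspaces of a nonsymmetric matrix can be prescribed. Selecting many orthogonal eigenvectors can therefore express combinatorial constraints.

**Theorem 2 (No Approximation Scheme).** *There is an absolute constant $\varepsilon_0>0$ such that, given $r$ and a rational pair $(M,H)\in\mathcal B$, it is NP-hard to approximate $\Phi_r^\star$ within a factor $1+\varepsilon_0$.*

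**Remark 3.** Since $\Phi$ is easy to evaluate, finding features of that quality is also NP-hard. On $\mathcal B$, the best polynomial-time factor therefore lies between $1+\varepsilon_0$ and 2, unless P = NP. A direct reduction gives each graph vertex its own eigenvalue and yields only an inverse-polynomial gap. The proof obtains a constant gap by using just 27 eigenvalues and distinguishing vertices through an expanding group action.

### 4.3 Hardness with Few Features

The instances in Theorem 2 retain a constant fraction of all directions. Applications usually have $r\ll d$, and accurate minimization is costly in that regime too.

**Theorem 3 (Dependence on the Number of Features).** *Assume the Exponential Time Hypothesis. For no computable function $\psi$ can $\Phi_r^\star$ be computed within additive error $d^{-5}$ in time $\psi(r)\,d^{o(r)}$. This holds for pairs in $\mathcal B$ whose entries have $O(\log d)$ bits.*

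## 5 Conclusion

The dimensional log-Sobolev certificate is not benignly non-convex. It can have exponentially many spurious minima, and it admits no polynomial-time approximation scheme unless P = NP. Nevertheless, deflation with a global scalar search comes within a universal constant of the optimum for every number of features. We have not determined the best constant: the value of $\varepsilon_0$ from our proof is small, and the factors 2 and 3 may be improvable.

# Supplementary Material

## A Related Literature

The closest work is Li et al. [12], which introduces the certificate, derives its first-order conditions, and poses the conjecture. It builds on the spectral method of Zahm et al. [16]. Eigenvector solutions are known for optimal low-rank covariance updates in linear inverse problems [15] and for KL-optimal projections of two Gaussians with equal means [6]. The optimizer in Proposition 2 is this classical solution. Chen and Kortje [3] propose spectral constructions for unequal means and remark that numerical optimization is susceptible to local optima.

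Quadratic optimization over Grassmann and Stiefel manifolds is NP-hard [10, 11], as is the unbalanced Procrustes problem [14]. These results concern other objectives. They do not cover (1), which is specified by two matrices subject to the Cramér–Rao constraint.

Several of our tools have established origins. Cook and Zhang [5] optimize a different log-determinant criterion one direction at a time. The dimension count in Theorem 1 is the one behind Weyl's eigenvalue inequalities. Proposition 5 uses the resolvent representation of the logarithm, and completes a square in the manner of Kosaki's variational formula [9]. Colorings by projectors appear in the study of quantum chromatic numbers [2]. Turning expansion of a group into a spectral gap for matrix conjugation is the idea behind Harrow's quantum expanders [8].

## B Discussion

### B.1 Certificate and True Error

Theorem 1 compares the computed certificate with the best possible certificate. It always gives a valid upper bound on the KL error. For Gaussian targets it is also a comparison with the best possible KL error, but we make no such claim for general targets. Likewise, Theorems 2 and 3 concern the certificate, with $(M,H)$ given as input.

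### B.2 The Form of the Objective

Equation (1) is twice the expression that [12] gives in terms of the discarded directions. The companion expression printed there in terms of $U$ has the opposite sign on the last term of (2). We regard this as a misprint, since the two are stated to be equivalent and (1) is the one that is exact for Gaussians.

The conjecture also fails with the printed sign. For $r=1$, that version maximizes $u^\top Mu+\log(u^\top H^{-1}u)$. Take $\pi=\mathcal N((\epsilon,\sqrt3),\operatorname{diag}(3,1))$. At $\epsilon=0$ the objective is $4-u_1^2+\log(1+2u_1^2)$, with nondegenerate maxima at $(1,\pm1)/\sqrt2$. Both persist for small $\epsilon>0$, and their values differ by $2\sqrt3\,\epsilon+O(\epsilon^2)$.

## C Technical Proofs

### C.1 Proofs in Section 2

**Proof of Proposition 1.** For $\theta\in[0,1]$, let $p_\theta(z)\propto\exp(-z^2/2-\theta z^4)$, with variance $v_\theta$ and Fisher information $I_\theta$. Integration by parts gives
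$$\mathbb E[z(z+4\theta z^3)]=1,\qquad I_\theta=\mathbb E[(z+4\theta z^3)^2]=1+12\theta v_\theta.$$
Hence $v_\theta\le1$ and $I_\theta\le13$. The product $v_\theta I_\theta$ is continuous in $\theta$ and equals one at $\theta=0$. Strict Cauchy–Schwarz gives $\nu:=v_1I_1>1$.

Under (3), write $H^{1/2}MH^{1/2}=O\operatorname{diag}(\nu_i)O^\top$, with $O$ orthogonal and $\nu_i\in[1,\nu]$. Choose $\theta_i$ with $v_{\theta_i}I_{\theta_i}=\nu_i$. Let $Z_i$ be independent draws from $p_{\theta_i}$, each multiplied by $\sqrt{I_{\theta_i}}$. Then $Z_i$ has variance $\nu_i$ and Fisher information one, and its negative log-density has second derivative at least $1/13$.

The vector $X=H^{-1/2}OZ$ has second moment $M$ and Fisher information $H$. Its negative log-density is an even polynomial of degree at most four, with Hessian at least $H/13\succeq I$. Subtracting $\|x\|^2/2$ leaves a convex function. In the diagonal case, take $O=I$. ∎

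The next two proofs use a common expansion. Suppose $M=\operatorname{diag}(m_i)$ and $H=\operatorname{diag}(h_i)$, and let $\mathcal I$ be a set of $k$ coordinates. After ordering these first, nearby subspaces are the spans of $Y=\binom{I_k}{X}$. In this chart,
$$\Phi=\operatorname{tr}\big((Y^\top Y)^{-1}Y^\top MY\big)-k+\log\det(Y^\top HY)-\log\det(Y^\top Y).$$
Expanding at $X=0$ gives
$$\Phi=\sum_{i\in\mathcal I}(m_i-1+\log h_i)+\sum_{i\in\mathcal I,\,j\notin\mathcal I}\Big(m_j-m_i+\frac{h_j}{h_i}-1\Big)X_{ji}^2+O(\|X\|^4).\tag{7}$$

**Proof of Proposition 2.** Here $M=H^{-1}\prec I$. By (2), stationarity means
$$(I-UU^\top)MU\big(I-(U^\top MU)^{-1}\big)=0.$$
The last factor is invertible, so the spans of $U$ and $W$ are invariant under $H$. Choose an eigenbasis adapted to them. The coefficient of $X_{ji}^2$ in (7) becomes $(h_j-h_i)(h_j-1)/(h_ih_j)$. At a local minimum it is nonnegative, so $W$ carries the $k$ smallest eigenvalues of $H$. All local minima thus have the same value, which must be the global minimum. ∎

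**Proof of Proposition 3.** Take $h_i=16(1+\rho i/d)$ and $m_i=\beta-\log(h_i/16)+\epsilon i$. For small $\epsilon>0$, the pair lies in $\mathcal B$, and each coefficient in (7) equals
$$f(h_j/h_i)+\epsilon(j-i)>0.$$
The value at $\mathcal I$ is $ky+\epsilon\sum_{i\in\mathcal I}i$. This is smallest only at $\mathcal I=\{1,\dots,k\}$. ∎

### C.2 Proofs in Section 3

**Proof of Proposition 4.** The identity in (4) follows by substitution. The inequality follows from $w^\top Mw\ge w^\top H^{-1}w\ge1/(w^\top Hw)$. Hadamard's inequality for $W^\top HW$ gives the inequality in (5), with equality when $W^\top HW$ is diagonal. Every subspace has an orthonormal basis of this kind, so the two minima agree. ∎

### C.3 Proofs in Section 4

**Proof of Theorem 1.** *Step 1: the upper bound in (6).* Fix $W\in\mathrm{St}(d,k)$, and put $M'=W^\top MW$ and $H'=W^\top HW$. Admissibility implies
$$\begin{pmatrix}M&I\\I&H\end{pmatrix}\succeq0.$$
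Compressing by $\operatorname{diag}(W,W)$ and taking a Schur complement gives $\Delta:=M'-(H')^{-1}\succeq0$.

Define three sequences, with multiplicities:

- $\xi_0\ge\xi_1\ge\cdots$ lists the eigenvalues of $\Delta$, padded with zeros.
- $a_0\ge a_1\ge\cdots$ lists the eigenvalues of $H'$ above one, padded with ones.
- $b_0\le b_1\le\cdots$ lists the eigenvalues of $H'$ below one, padded with ones.

Then
$$\Phi(W)=\operatorname{tr}\Delta+\operatorname{tr}g(H')=\sum_{i\ge0}\big(\xi_i+g(a_i)+g(b_i)\big).\tag{8}$$

Fix $j\le k$ and let $i=\lfloor(k-j)/\alpha\rfloor$. Let $\mathcal E\subseteq\mathbb R^k$ be the orthogonal complement of the eigenvectors attached to the first $i$ terms of each sequence. Padding terms impose no constraint. If $H\succeq I$, the third sequence consists entirely of padding. In either case, $\dim\mathcal E\ge k-\alpha i\ge j$.

Choose $t=1/(a_ib_i)$. We have
$$W^\top A_tW=\Delta+\phi(H'),\qquad\phi(h)=1/h+th-2-\log t.$$
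The function $\phi$ is convex, and direct substitution gives
$$\phi(a_i)=\phi(b_i)=g(a_i)+g(b_i).$$
It is therefore at most this value on $[b_i,a_i]$. Every unit vector $z\in\mathcal E$ lies in the spectral subspace of $H'$ for that interval and satisfies $z^\top\Delta z\le\xi_i$. The Courant–Fischer theorem, applied to $W\mathcal E$, yields
$$\sigma_j\le\lambda_j(A_t)\le\xi_i+g(a_i)+g(b_i).$$
Each $i$ occurs for at most $\alpha$ values of $j$. Summing and using (8) proves $\sum_{j\le k}\sigma_j\le\alpha\Phi(W)$.

*Step 2: the grid.* For a unit vector $w$, let $u=\log(w^\top Hw)\in[-\Lambda,\Lambda]$. Round $u$ toward zero to a point $s\in\mathcal S$. Then $|u-s|\le1$ and
$$(u-s)^2\le\tau^2\min(u^2,1)+\zeta^2.$$
We use the elementary bounds $e^x-1-x\le x^2$ for $|x|\le1$, and $g(e^u)=e^{-u}-1+u\ge\min(u^2,1)/3$ for all $u$. Together with (4), they give
$$\min_{t\in\mathcal T}w^\top A_tw\le c(w)+f(e^{u-s})\le(1+\varepsilon)c(w)+\eta/d.\tag{9}$$

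*Step 3: deflation.* At step $j$, the search space has codimension $j-1$. For any $t>0$, it therefore contains a unit vector $w$ in the span of the lowest $j$ eigenvectors of $A_t$. This vector has $c(w)\le\lambda_j(A_t)$. By (4), the choice of $w_j$, and (9),
$$c(w_j)\le(1+\varepsilon)\lambda_j(A_t)+\eta/d.$$
Take the infimum over $t$, sum over $j$, and apply (5):
$$\Phi([w_1,\dots,w_k])\le(1+\varepsilon)\sum_{j\le k}\sigma_j+\eta.$$
With Step 1, this proves the guarantee for the algorithm. Letting $\varepsilon,\eta\to0$ proves the lower bound in (6). ∎

**Proof of Proposition 5.** Put $T=I+\rho S$ and $R_x=(T+xI)^{-1}$ for $x\ge0$. For $s>0$, define
$$K=\int_0^\infty R_x^\top R_x\,dx,\qquad Q_s=\int_0^\infty\frac{(T-sI)^\top R_x^\top R_x(T-sI)}{s+x}\,dx.$$
The singular values of $T+xI$ lie in $[1-\rho+x,\,1+\rho+x]$. Hence both integrals converge, and $(1+\rho)^{-1}I\preceq K\preceq(1-\rho)^{-1}I$. For $s\in[1-\rho,1+\rho]$, the same bounds give
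$$\frac{\|(T-sI)w\|^2}{2(1+\rho)^2}\le w^\top Q_sw\le\frac{\|(T-sI)w\|^2}{2(1-\rho)^2}.\tag{10}$$

Since $R_x(T-sI)=I-(s+x)R_x$, the integrand of $Q_s$ equals
$$\frac{I}{s+x}-R_x-R_x^\top+(s+x)R_x^\top R_x.$$
Subtracting the integrand at $s=1$ and integrating gives
$$Q_s=Q_1+(s-1)K-(\log s)I.\tag{11}$$

Now set
$$H_S=16K,\qquad M_S=\beta I+Q_1+I-K.$$
We have $\|K-I\|\le2\rho$, and (10) gives $\|Q_1\|\le\rho$. Thus $\|M_S-\beta I\|\le3\rho$, and the pair lies in $\mathcal B$.

By (11), $A_{s/16}=yI+Q_s$. Proposition 4 then shows that $c(w)-y=\min_sw^\top Q_sw$, with the minimum attained at $s=1/(w^\top Kw)\in[1-\rho,1+\rho]$.

Write $s=1+\rho\lambda$, so that $(T-sI)w=\rho(Sw-\lambda w)$. The minimum of $\|Sw-\lambda w\|$ over real $\lambda$ is attained at $w^\top Sw\in[-1,1]$. Both minimizers are therefore in the range covered by (10), and
$$\frac{\rho^2}{2(1+\rho)^2}\min_\lambda\|Sw-\lambda w\|^2\le c(w)-y\le\frac{\rho^2}{2(1-\rho)^2}\min_\lambda\|Sw-\lambda w\|^2.$$
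Sum over an orthonormal $k$-frame, minimize over frames, and use (5). ∎

**Finite Precision.** Substituting $v=1/(1+x)$ and writing $N_v=(I+v\rho S)^{-1}$ gives
$$K=\int_0^1N_v^\top N_v\,dv,\qquad Q_1=\rho^2\int_0^1v\,S^\top N_v^\top N_vS\,dv.$$
These integrands are Lipschitz in $v$ and $S$, with absolute constants. The matrices $S$ used below are computable to inverse-polynomial accuracy. Riemann sums thus give, in polynomial time, symmetric rational approximations of $M_S$ and $H_S$ with $O(\log d)$ bits per entry and operator-norm error at most $d^{-7}$. For large $d$, the rounded pair remains in $\mathcal B$, and every value of $\Phi$ changes by at most $2d^{-6}$. This is negligible relative to the gaps below.

The next lemma relates orthogonal eigenvectors to constraints on projectors.

**Lemma 1.** *Let $G$ be symmetric, with $q\times q$ blocks of size $n$, such that $G_{aa}=I_n$ and $\|G-I\|\le1/2$. Put*
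$$V=G^{1/2},\qquad L=\operatorname{diag}(I_n,2I_n,\dots,qI_n),\qquad S=\frac1{2q}VLV^{-1}.$$
*Then $\|S\|\le1$, and the following hold.*

1. *If orthogonal projectors $P_1,\dots,P_q$ on $\mathbb R^n$ have total rank $k$ and satisfy $P_aG_{ab}P_b=0$ for $a\ne b$, then $\operatorname{res}_k(S)=0$.*
2. *For every $k\le qn$, there is a block-diagonal $Z=\operatorname{diag}(Z_1,\dots,Z_q)$, with $Z_a\in\mathbb R^{n\times k_a}$, $k_a\ge0$, and $\sum_ak_a=k$, such that*
$$\|Z\|\le\sqrt2,\qquad\|Z^\top GZ-I_k\|_{\mathrm F}\le24q\sqrt{\operatorname{res}_k(S)}.$$

**Proof.** The bounds $\|V\|\le\sqrt{3/2}$ and $\|V^{-1}\|\le\sqrt2$ give $\|S\|\le1$.

For the first claim, let $V_a$ be the $a$-th block column of $V$, so that $V_a^\top V_b=G_{ab}$. Apply each $V_a$ to an orthonormal basis of the range of $P_a$. This produces $k$ orthonormal eigenvectors of $S$.

For the second, let $W,D$ attain the residual and put $Y=V^{-1}W$. Then $Y^\top GY=I$, $\|Y\|\le\sqrt2$, and
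$$\|LY-2qYD\|_{\mathrm F}\le2\sqrt2\,q\sqrt{\operatorname{res}_k(S)}.$$
Give column $j$ a label $a(j)\in\{1,\dots,q\}$ nearest to $2qD_{jj}$. Every other label is at distance at least $1/2$ from that number. Sort the columns by label, and obtain $Z$ from $Y$ by keeping only block $a(j)$ in column $j$. Then
$$\|Y-Z\|_{\mathrm F}\le4\sqrt2\,q\sqrt{\operatorname{res}_k(S)}.$$
Each $Z_a$ is a submatrix of $Y$, so $\|Z\|\le\sqrt2$. The claim follows from
$$\|Z^\top GZ-Y^\top GY\|_{\mathrm F}\le\|G\|\,(\|Y\|+\|Z\|)\,\|Y-Z\|_{\mathrm F}.\qquad∎$$

The remaining proofs use three published results.

- **Gap coloring [13, 7].** There is $\gamma>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring has at least $\gamma N$ monochromatic edges. Here the graph has $N$ vertices and maximum degree at most five.
- **Property (T) [1, Chapter 1].** There is a constant $C_{\mathrm K}$ with the following property. In any orthogonal representation of $\mathrm{SL}_3(\mathbb Z)$, each vector $z$ is within distance $C_{\mathrm K}\max_s\|sz-z\|$ of the invariant vectors. The maximum is over the six elementary generators $I+e_ie_j^\top$, $i\ne j$.
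- **Independent set [4].** Under the Exponential Time Hypothesis, no algorithm decides whether a $q$-vertex graph has an independent set of size $r$ in time $\psi(r)q^{o(r)}$, for any computable $\psi$.

**Proof of Theorem 2.** We reduce from gap coloring. Let $\delta\in(0,1)$ be a small constant, chosen at the end. All implied constants below are independent of $\delta$ and of the graph. We may assume that $N$ is large, and in particular that $N\ge1/\delta$.

*Step 1: construction.* Choose a prime $p\in[N,2N]$. Let $m=p^2+p+1$ and $n=Nm$. The group $\mathrm{SL}_3(\mathbb Z)$ acts 2-transitively, through $\mathrm{SL}_3(\mathbb F_p)$, on the $m$ points of the projective plane over $\mathbb F_p$. Define the following matrices on $\mathbb R^N\otimes\mathbb R^m$:

- $B_1,\dots,B_6$ are $I_N$ tensored with the permutation matrices of the six elementary generators.
- $B_7=\operatorname{diag}(C,C^2,\dots,C^N)$, where $C$ is the permutation matrix of an $m$-cycle.
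- $\Gamma$ is the adjacency matrix of the graph tensored with $I_m$.

We use $q=27$ labels $(l,i)$, with a copy index $l\in\{0,\dots,8\}$ and a color $i\in\{1,2,3\}$. Define a symmetric block matrix $E$ by setting, for all colors $i\ne j$,
$$\begin{aligned}
E_{(l,i),(l,j)}&=I&&(0\le l\le8),\\
E_{(0,i),(l,j)}&=I&&(1\le l\le8),\\
E_{(8,i),(l,j)}&=B_l&&(1\le l\le7),\\
E_{(0,i),(8,i)}&=\Gamma.
\end{aligned}$$
The transposed blocks are determined by symmetry, and all other blocks vanish. Each block has norm at most five, so $\|E\|\le135$. Apply Lemma 1 to $G=I+E/270$ to obtain $S$. Set $d=27n$, $k=9n$, and $r=18n$.

*Step 2: colorable graphs.* Given a proper coloring, let $P_{l,i}$ be the diagonal indicator matrix of color $i$, tensored with $I_m$. These projectors commute with $B_1,\dots,B_7$. Those of different colors have product zero, and $P_{0,i}\Gamma P_{8,i}=0$ because the coloring is proper. Their total rank is $9n$, so $\operatorname{res}_k(S)=0$.

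*Step 3: a small residual gives approximate projectors.* Conversely, suppose $\operatorname{res}_k(S)\le\delta n$. Take $Z$ from Lemma 1 and put $P_a=Z_aZ_a^\top$, so that $0\preceq P_a\preceq2I$. The blocks of $Z^\top GZ-I$ are $Z_a^\top Z_a-I$ and $Z_a^\top E_{ab}Z_b/270$. Therefore
$$\|P_a^2-P_a\|_{\mathrm F}=O(\sqrt{\delta n}),\qquad\|P_aE_{ab}P_b\|_{\mathrm F}=O(\sqrt{\delta n}),\qquad\sum_a\operatorname{tr}P_a=9n+O(\sqrt\delta\,n).$$
Let $\Sigma_l=\sum_iP_{l,i}$. The first family of blocks of $E$ gives $\|\Sigma_l^2-\Sigma_l\|_{\mathrm F}=O(\sqrt{\delta n})$. Hence
$$\sum_l\|I-\Sigma_l\|_{\mathrm F}^2=9n-\sum_l\operatorname{tr}\Sigma_l+\sum_l\operatorname{tr}(\Sigma_l^2-\Sigma_l)=O(\sqrt\delta\,n).$$

Write $X\approx Y$ when $\|X-Y\|_{\mathrm F}=O(\delta^{1/4}\sqrt n)$. This relation is preserved under multiplication by matrices of bounded operator norm, and we have just shown that $\Sigma_l\approx I$.

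Suppose $B$ is orthogonal and $P_{l,i}BP_{l',j}\approx0$ for all $i\ne j$. Inserting $\Sigma_{l'}$ on the right or $\Sigma_l$ on the left gives
$$P_{l,i}B\approx P_{l,i}BP_{l',i}\approx BP_{l',i}.$$
Applied to the second family of blocks, this shows that $P_{l,i}\approx P_{0,i}=:\Pi_i$ for all $l$. Using the third and fourth families as well, we obtain
$$\sum_i\Pi_i\approx I,\qquad\Pi_iB_l\approx B_l\Pi_i\quad(1\le l\le7),\qquad\Pi_i\Gamma\Pi_i\approx0.\tag{12}$$

*Step 4: the projectors are nearly diagonal.* The group acts orthogonally on $\mathbb R^{n\times n}$ by conjugation. Let $\bar\Pi_i$ be the average of $\Pi_i$ over this finite action, which is its projection onto the invariant matrices. Property (T) and (12) give $\Pi_i\approx\bar\Pi_i$.

By 2-transitivity, each $m\times m$ block of $\bar\Pi_i$ is a combination of $I_m$ and the rank-one projector $J$ onto constant vectors. Thus
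$$\bar\Pi_i=X_i\otimes(I_m-J)+X_i'\otimes J,\qquad0\preceq X_i,X_i'\preceq2I_N.$$
It follows that
$$\|\bar\Pi_i-X_i\otimes I_m\|_{\mathrm F}=\|X_i'-X_i\|_{\mathrm F}\le2\sqrt N\le2\sqrt{\delta n},$$
so $\Pi_i\approx X_i\otimes I_m$.

The $(u,v)$ block of the commutator of $X_i\otimes I_m$ with $B_7$ is $(X_i)_{uv}(C^v-C^u)$. Since $N\le m$, its squared Frobenius norm is $2m(X_i)_{uv}^2$ whenever $u\ne v$. By (12), we conclude that
$$\Pi_i\approx\operatorname{diag}(x_i)\otimes I_m,$$
where $x_i\in[0,2]^N$ is the diagonal of $X_i$.

*Step 5: extracting a coloring.* Substitute this into the first and last relations of (12), and divide the squared norms by $m$:
$$\sum_v\Big(1-\sum_ix_i(v)\Big)^2=O(\sqrt\delta\,N),\qquad\sum_i\sum_{\text{edges }uv}x_i(u)^2x_i(v)^2=O(\sqrt\delta\,N).$$
Give each vertex $v$ a color that maximizes $x_i(v)$. By the first bound, this maximum is at least $1/6$ for all but $O(\sqrt\delta N)$ vertices. The exceptional vertices meet $O(\sqrt\delta N)$ edges. Every other monochromatic edge contributes at least $6^{-4}$ to the second sum.

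The coloring thus has $O(\sqrt\delta N)$ monochromatic edges. Fix $\delta$ small enough that this is less than $\gamma N$.

*Step 6: the gap.* Colorable graphs have residual zero. The other instances of gap coloring have residual greater than $\delta n$. Proposition 5 gives, respectively,
$$\Phi_r^\star=9ny\qquad\text{and}\qquad\Phi_r^\star\ge9ny\Big(1+\frac{\rho^2\delta}{18y(1+\rho)^2}\Big).$$
The ratio is an absolute constant greater than one, and a constant gap survives rounding. ∎

**Proof of Theorem 3.** Take a graph on $q$ vertices with adjacency matrix $\Gamma$, and let $1\le r<q$. Apply Lemma 1 with $n=1$ and $G=I+\Gamma/(2q)$, so that $d=q$. An independent set of size $r$ gives $\operatorname{res}_r(S)=0$.

Conversely, suppose $\operatorname{res}_r(S)<(96q^2)^{-2}$. Lemma 1 gives a matrix $Z$ with columns $z_je_{a(j)}$ such that every entry of $Z^\top GZ-I$ has magnitude less than $1/(4q)$. The diagonal entries give $z_j^2>3/4$. The off-diagonal entries then give $|G_{a(i)a(j)}|<1/(3q)$ for $i\ne j$. Hence the $r$ labels are distinct and pairwise nonadjacent.

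By Proposition 5, the minimum of the certificate of $(M_S,H_S)$ over $\mathrm{St}(d,r)$ equals $ry$ if an independent set of size $r$ exists. Otherwise it is at least $ry+\Omega(d^{-4})$.

It remains to exchange retained and discarded directions. Set
$$\tilde M=2\beta I-M_S,\qquad\tilde H=256\,H_S^{-1}.$$
Then $\|\tilde M-\beta I\|\le3\rho$ and $\|\tilde H/16-I\|\le\rho$, so this pair lies in $\mathcal B$ and can be rounded as before. By (2), its certificate for retained features $U\in\mathrm{St}(d,r)$ equals
$$\operatorname{tr}(U^\top M_SU)-r+\log\det(U^\top H_SU)$$
plus an efficiently computable constant that does not depend on $U$. For large $d$, an estimate of $\Phi_r^\star$ within $d^{-5}$ therefore decides the independent set instance. The lower bound of [4] completes the proof. ∎
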